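# Piecewise-Linear Pathways That Keep Pace with Interior-Point Methods in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite continuation algorithms solve a linear program by following piecewise-linear paths and updating a factorization along the way. We show that an algorithm of this kind can keep pace with path-following interior-point methods on every instance, up to a polynomial factor. The algorithm is a randomized parametric self-dual simplex method, working in exact real arithmetic, whose only linear algebra is done in the simplex tableau. From a well-centered strictly feasible pair, it finds a strictly complementary optimal pair. Its expected number of pivots is at most a polynomial in the number $n$ of variables times the straight-line complexity of the central path.

For rational constraint matrices, no starting pair is needed for two consequences. The expected number of pivots is polynomial in $n$ and the logarithm of the circuit imbalance, whatever the costs and right-hand side. By a theorem of Dadush et al., it is polynomial in $n$ alone when every column has at most two nonzero entries. The bases visited are optimal for problems with shifted bounds and costs, and need not be feasible for the original problem.

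**Key Words.** Linear programming, piecewise-linear path-following algorithms, parametric simplex method, interior-point methods, straight-line complexity.

## 1. Introduction

Pinar (Ref. 1), building on Madsen et al. (Ref. 2), solved linear programs by tracking the minimizers of a quadratic penalty function. These minimizers lie on piecewise-linear paths, so the last piece can be extended exactly to the optimal solution set. Moreover, most steps require only an update of a factorization. Ref. 1 closes with a favorable experimental comparison with an interior-point code.

The present paper asks whether a comparison of this kind can be made a theorem. Is there a method that follows piecewise-linear paths, one rank-one update at a time, and is never much slower than an interior-point method? The usual parametric and regularization paths can have exponentially many pieces (Refs. 3, 4). We therefore keep the design of Ref. 1 but change the path.

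Consider the problems

$$\text{(P)}\quad \min\ c^Tx,\quad Ax=b,\ x\ge0,$$

$$\text{(D)}\quad \max\ -b^Ty,\quad s=A^Ty+c\ge0,$$

where $A$ is $m\times n$ of rank $m$. Write $z=(x,s)\in\mathbb R^{2n}$ and $g(z)=x^Ts$, and let

$$Z=\{(x,s):Ax=b,\ s-c\in\operatorname{range}A^T\},\qquad Z(t)=\{z\in Z:z\ge0,\ g(z)\le t\}.$$

For a *shift* $p=(p^x,p^s)\in\mathbb R^{2n}$, we study the problem

$$\text{LP}(p):\quad\text{find } z\in Z \text{ with } z\ge p,\ g(z-p)=0.$$

These are the optimality conditions for minimizing $(c-p^s)^Tx$ subject to $Ax=b$, $x\ge p^x$. Dantzig's self-dual parametric method (Ref. 5) follows the solution as $p$ moves along a line.

Until Section 4, we assume that a positive $z^0\in Z$ is given with

$$\mu\le x_j^0s_j^0\le2\mu\quad(j=1,\dots,n)\tag{1}$$

for some $\mu>0$. Put $t_0=g(z^0)$. Following Allamigeon et al. (Ref. 6), define

$$M_j(t)=\max\{z_j:z\in Z(t)\}.$$

For $0<\eta\le1$, let $\sigma_j(\eta)$ be the least number of closed intervals covering $[0,t_0]$ on each of which some affine function lies between $\eta M_j$ and $M_j$. The sum $\sigma(\eta)=\sum_{j=1}^n\sigma_j(\eta)$ is the *straight-line complexity*.

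Our main result, Theorem 3.2, is that under (1) a sequence of randomized parametric runs solves (P) and (D) in an expected number of

$$O\big(n^{15/2}\,\sigma(\eta)\log(2/\eta)\big)$$

pivots, simultaneously for all $\eta$. We use exact real arithmetic and uniformly distributed real random numbers. Section 4 derives three consequences.

(i) For rational $A$ and arbitrary real $b,c$, without assumption (1), the expected number of pivots is polynomial in $n$ and $\log\kappa^*$. Here $\kappa^*$ is the circuit imbalance of $A$ under the best column scaling.

(ii) If, in addition, $A$ has at most two nonzero entries per column, the expected number is polynomial in $n$ alone. This covers minimum-cost generalized flows.

(iii) Under (1), the expected number is at most a polynomial factor larger than the number of steps of any method that reaches an optimal pair from $z^0$ inside a wide neighborhood of the central path.

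Ref. 6 bounds the iterations of an interior-point method by $\sigma$, and deduces that interior-point methods are not worse than the shadow-vertex simplex method. Statement (iii) goes in the opposite direction.

On the pivoting side, the closest work is the weakly polynomial algorithm of Kelner and Spielman (Ref. 7), which perturbs right-hand sides and rescales. Their idea that random shifts make edges long underlies Lemma 2.3 below; see also Ref. 8. Their bound depends on the bit length of the data. Inserting their algorithm in the scheme of Tardos (Ref. 9) removes $b$ and $c$, but not the bit length of $A$. Other simplex bounds are polynomial in the subdeterminants of $A$ rather than their logarithms (Ref. 10), or concern special classes such as ordinary networks (Ref. 11). Guarantees of types (i) and (ii) are known for interior-point methods (Refs. 12–14).

The new ingredient is Theorem 2.1. A suitably chosen random path has polynomially many pieces in the relevant region, however many orders of magnitude its parameter traverses. Ordinary ratio tests then do the work of the layered least-squares steps of Refs. 6 and 12.

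A short pivot sequence always exists once the solution is known (Ref. 15), and linear programming has recently been shown to be strongly polynomial by other means (see Ref. 16). It therefore matters that our algorithm calls no auxiliary solver.

The result has limits. It gives no bound on the diameter of polyhedra, and it does not concern the fixed penalty path of Ref. 1. It is not a strongly polynomial bound in general, since $\sigma$ can be exponential (Refs. 6, 17). Its polynomial factor is much larger than that of Ref. 6.

## 2. Pathways of Shifted Problems

Products $u\circ v$ and quotients $u/v$ of vectors are componentwise, $e$ is the vector of ones, and $e_j$ is a unit vector. For $j\in\{1,\dots,2n\}$, let $j'=j\pm n$ be the complementary index. Put

$$[z,\tilde z]=\sum_{j=1}^{2n}z_j\tilde z_{j'}.$$

Then $g(z-\tilde z)=g(z)+g(\tilde z)-[z,\tilde z]$. Since $\ker A$ is orthogonal to $\operatorname{range}A^T$,

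$$g(z-\tilde z)=0,\qquad[z,\tilde z]=g(z)+g(\tilde z)\qquad(z,\tilde z\in Z).\tag{2}$$

In particular, $g$ is affine on $Z$.

### 2.1. Structure of the Solutions of LP(p)

**Lemma 2.1.** Each $M_j$ is finite, piecewise linear, concave and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. For $0<\tau\le t$,

$$M_j(\tau)\ge(\tau/t)M_j(t),\qquad M_j(t)M_{j'}(t)\le2t.\tag{3}$$

*Proof.* The set $Z(t)$ is nonempty by strong duality, and bounded because $[z^0,z]\le t_0+t$ on it. Thus $M_j$ is the finite value function of a parametric linear program. For $t>0$, a convex combination of $z^0$ and an optimal pair is a positive point of $Z(t)$. The first inequality follows from concavity and $M_j(0)\ge0$. For the second, apply (2) to maximizers of $z_j$ and $z_{j'}$. ∎

We call $w=z-p$ the *slack* of $z$.

**Lemma 2.2.** Let $z,\tilde z$ solve LP$(p)$, LP$(\tilde p)$, with slacks $w,\tilde w$.

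(a) If $p\ge0$, then $g(z)\le[p,z]$.

(b) If $p-\tilde p$ is a multiple of $e_i$, then $(p_i-\tilde p_i)(z_{i'}-\tilde z_{i'})=[w,\tilde w]\ge0$. In particular, $[w,\tilde w]=0$ if $p=\tilde p$.

*Proof.* For (a), expand $g(z-p)=0$. For (b), $g(w-\tilde w)=-[w,\tilde w]$ by complementarity. By (2), the same quantity equals $-[z-\tilde z,p-\tilde p]$. ∎

We identify a column basis $B$ of $A$ with the set $J=B\cup\{i':i\le n,\ i\notin B\}$, also called a basis. The coordinates outside $J$ parametrize $Z$. For $j\in J$, the corresponding primal or dual *tableau row* is the unique equation

$$h^Tz=\beta\quad(z\in Z),\qquad h_j=1,\qquad h_i=0\quad(i\in J\setminus\{j\}).$$

The vector $h$ is supported in the same half of the coordinates as $j$. The vector $h'$ defined by $h'_i=h_{i'}$ is supported in the other half and is parallel to $Z$.

The *basic solution* for $p$ is the point $z\in Z$ with $z_i=p_i$ for $i\notin J$. Its basic slacks are

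$$w_j=\beta-h^Tp\qquad(j\in J).\tag{4}$$

The basis is *optimal* for $p$ if these are nonnegative. If they are all positive, Lemma 2.2(b) shows that the solution and the optimal basis are unique.

Let $p(\lambda)>0$ be affine on an interval. We call this line *nondegenerate* if, for every basis, no basic slack vanishes identically or at an endpoint belonging to the interval, and no two vanish at the same $\lambda$.

A *run* follows a nondegenerate line from an optimal basis. It keeps the basis until some $w_j$ reaches zero. There, with $\lambda$ fixed, it moves along the edge $z+\theta h'$, $\theta\ge0$. Points of this edge solve LP$(p)$ as long as their slacks are nonnegative.

If the slack with index $i'$ blocks the edge, then $h_i<0$, and a simplex pivot replaces $j,i'$ by $j',i$. The new slack $w_i$ is the old function $w_j$ divided by $h_i$. By nondegeneracy, the new basis is optimal just beyond $\lambda$. Each basis is optimal on an interval, so a run is finite.

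If nothing blocks the edge, then $h\ge0$, and $g$ tends to infinity along the resulting *ray*. This cannot happen if some $\tilde z\in Z$ satisfies $\tilde z>p$, since $h^T\tilde z=\beta=h^Tp$.

A run thus traces a continuous piecewise-linear curve in $(\lambda,z)$. One more ratio test detects when $g(z)$ first reaches a prescribed affine function of $\lambda$. A run is *undone* by reversing its pivots.

### 2.2. Number of Pieces of a Random Path

Call $u>0$ *balanced* if $u_ju_{j'}$ is the same for all $j$. Let $C=[1,2]^{2n}$. A *random line* has the form

$$p(\lambda)=q(\lambda)+u(\lambda)\circ\xi,$$

where $q,u$ are fixed affine functions, $q(\lambda)\ge0$, $u(\lambda)$ is balanced, and $\xi$ is uniform on $C$. Such a line is nondegenerate with probability one. Indeed, by (4), $w_j$ contains the term $-u_j(\lambda)\xi_j$, and $\xi_j$ occurs in no other slack of the same basis.

Fix $R\ge1$. Let $W_{J,j}(\lambda)$ be the set of $\xi\in C$ for which $J$ is optimal for $p(\lambda)$ and its basic solution satisfies

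$$w_j=0,\qquad\|z/u(\lambda)\|_1\le R.$$

Let $N_R$ be the number of triples $(\lambda,J,j)$ with $\xi\in W_{J,j}(\lambda)$. A run on which this norm bound holds makes at most $N_R$ pivots. We write $\pi_i$ for the projection that deletes coordinate $i$.

**Lemma 2.3.** For each $\lambda$,

$$\sum_{J}\sum_{j\in J}\ \max_i\operatorname{vol}_{2n-1}\big(\pi_iW_{J,j}(\lambda)\big)\le36n^2R.$$

*Proof.* Since $u=u(\lambda)$ is balanced, the substitution $z\mapsto z/u$ amounts to scaling the columns and the cost of (P). We may therefore assume $u=e$. The set $W_{J,j}$ lies in a hyperplane with normal $h$, so the maximum is attained at an index $i$ maximizing $|h_i|$. Assign $(J,j)$ to one such index.

Fix $i\le n$; the case $i>n$ is symmetric. For a pair assigned to $i$, we have $j\le n$. In the basic solution, $x$ depends only on $\xi^x$ and $s$ only on $\xi^s$. Hence $W_{J,j}\subseteq X\times S$, where

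$$X=\{\xi^x\in[1,2]^n:x\ge p^x,\ w_j=0\},\qquad S=\{\xi^s\in[1,2]^n:p^s\le s\le Re\}.$$

Translate $S$ by $-1/n$ in each coordinate belonging to $J$. This gives a set $S'\subseteq[1-1/n,2]^n$ of the same volume. The translation does not change $s$. Thus on $S'$ we have $0\le s\le Re$, and all basic dual slacks are at least $1/n$.

For $\xi\in X\times S'$, the points $z+\theta h'$ with $0\le\theta\le1/(n|h_i|)$ consequently solve LP$(p)$. Their $i'$ coordinates fill an interval of length $1/n$ inside $[-1/n,R+1/n]$.

We claim that almost every point lies in at most $2(nR+2)$ of the sets $\pi_iX\times S'$ belonging to pairs assigned to $i$. Fix all coordinates of $\xi$ except $\xi_i$. Each pair whose set contains this point determines one value of $\xi_i$ and one interval as above. By Lemma 2.2(b), different values of $\xi_i$ give intervals with disjoint interiors. So at most $nR+2$ values occur.

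Consider one such value and one pair giving it. Outside a null set, $w_j$ is the only vanishing basic slack, since a second one confines $\xi^x$ to an affine subspace of codimension two. By Lemma 2.2(b), every solution of LP$(p)$ then has zero slack outside $J\cup\{j'\}$. The solution set is therefore a nontrivial segment or ray in direction $h'$, with $z$ as an endpoint. This endpoint determines the pair: $J\setminus\{j\}$ is the support of $w$, and $j'$ is the one further index at which other solutions have positive slack. At most two pairs share a value, and the claim follows.

The pairs assigned to $i$ thus contribute at most

$$2(nR+2)(1+1/n)^n\le18nR.$$

Summing over the $2n$ indices proves the lemma. ∎

**Lemma 2.4.** Suppose that

$$|h^T\dot p|\le\nu(\lambda)\,\|h\circ u(\lambda)\|_\infty$$

whenever $\xi\in W_{J,j}(\lambda)$, where $h$ is the row of $(J,j)$ and $\dot p=dp/d\lambda$. Then

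$$\mathbb E N_R\le36n^2R\int\nu(\lambda)\,d\lambda.$$

*Proof.* Fix $(J,j)$. Almost surely it occurs in at most one triple. Fix all coordinates of $\xi$ except $\xi_j$, and solve $h^Tp(\lambda)=\beta$ for $\xi_j=\Xi(\lambda)$. Differentiation gives

$$d\Xi/d\lambda=-h^T\dot p/u_j(\lambda).$$

The measure of the image of a set under $\Xi$ is at most the integral of $|d\Xi/d\lambda|$ over that set. Integrating over the other coordinates, we find that $(J,j)$ occurs with probability at most

$$\int\nu(\lambda)\,\frac{\|h\circ u(\lambda)\|_\infty}{u_j(\lambda)}\operatorname{vol}\big(\pi_jW_{J,j}(\lambda)\big)\,d\lambda.$$

The set $W_{J,j}(\lambda)$ has normal $h\circ u(\lambda)$, whose $j$th entry is $u_j(\lambda)$. So the integrand equals $\nu(\lambda)\max_i\operatorname{vol}(\pi_iW_{J,j}(\lambda))$. Sum over all pairs and apply Lemma 2.3. ∎

The next theorem concerns lines on which half of the shifts stay fixed and the other half tend to zero. The obvious choice of $\nu$ would give the divergent integral $\int d\tau/\tau$. The proof shows that only $n$ scales, and the lower end of the relevant range, contribute.

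**Theorem 2.1.** Let $u(\tau)=u^0+\tau u^1$ be balanced for $0<\tau\le t$, where $u^0$ and $u^1$ have disjoint supports. For the random line $p(\tau)=u(\tau)\circ\xi$, $0<\tau\le t$,

$$\mathbb E N_R\le144\,n^{7/2}R^2.$$

*Proof.* Write $Z=\{z:Gz=f\}$, where $G$ is $n\times2n$ of rank $n$. Put $G_0=G\operatorname{diag}(u^0)$ and $G_1=G\operatorname{diag}(u^1)$, so that $G_0G_1^T=0$. The matrices $G_0G_0^T$ and $G_1G_1^T$ are positive semidefinite with positive definite sum. After row operations on $(G,f)$, we may therefore assume

$$G_0G_0^T=\operatorname{diag}(\alpha_k^2),\qquad G_1G_1^T=\operatorname{diag}(\beta_k^2),\qquad\alpha_k,\beta_k\ge0.$$

The rows of $G_0+\tau G_1$ are then orthogonal, with norms $r_k(\tau)=(\alpha_k^2+\tau^2\beta_k^2)^{1/2}$.

Let $\tau_1$ be the infimum of those $\tau$ for which some $z\in Z$ has $\|z/u(\tau)\|_1\le R$. If there are none, $N_R=0$. For each such $\tau$, we have $|f_k|\le Rr_k(\tau)$. Hence

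$$|f_k|\le R(\alpha_k+\tau_1\beta_k).$$

Let $\xi\in W_{J,j}(\tau)$, and put $\hat z=z/u(\tau)$. The row $h$ has the form $G^Ty$. On its support $z=p$, and so $\hat z=\xi$ there. It follows that

$$h^T\dot p=h^T(u^1\circ\hat z)=y^TG_1\hat z.$$

Since $\tau G_1\hat z=f-G_0\hat z$, we have two bounds on each component:

$$\tau|(G_1\hat z)_k|\le R\min\{\tau\beta_k,\ 2\alpha_k+\tau_1\beta_k\}.$$

By orthogonality, and because $h$ has at most $n$ nonzero entries,

$$|y_k|\,r_k(\tau)\le\|h\circ u(\tau)\|_2\le\sqrt n\,\|h\circ u(\tau)\|_\infty.$$

Lemma 2.4 thus applies with $\nu=0$ for $\tau<\tau_1$ and, for $\tau\ge\tau_1$,

$$\nu(\tau)=\sqrt n\,R\sum_{k=1}^n\left(\frac{\min\{\tau\beta_k,2\alpha_k\}}{\tau\,r_k(\tau)}+\frac{\tau_1}{\tau^2}\right).$$

The first term vanishes if $\alpha_k\beta_k=0$. Otherwise it is at most $\beta_k/\alpha_k$ for $\tau\le\alpha_k/\beta_k$, and at most $2\alpha_k/(\beta_k\tau^2)$ beyond that point. Its integral is at most 3. The integral of the second term is at most 1. Therefore $\int\nu\le4n^{3/2}R$. ∎

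## 3. Continuation Algorithm

The algorithm maintains a gap level $t$, a balanced vector $u$, and a set $F$ containing exactly one index of each pair $\{j,j'\}$. The set $F$ is a guess at the coordinates whose maxima will stay roughly constant as $t$ decreases. Given $t$, $F$ and a vector $v$, write

$$v_j(\tau)=v_j\quad(j\in F),\qquad v_j(\tau)=(\tau/t)\,v_j\quad(j\notin F).$$

To *move* from one shift to another is to perform a run along the segment between them.

A vector $\zeta$, uniform on $C$, is drawn once. Initially $t=t_0$ and $F=\{1,\dots,n\}$. Section 3.4 supplies the first $u$ and the first basis. The general step, for $k\ge0$, is as follows.

**Step $k+1$.** We have the optimal basis for $u\circ\zeta$. Draw new independent vectors $\xi,\chi$, uniform on $C$.

(i) Move to $u\circ\xi$. For each $j=1,\dots,n$, increase $p_j$ alone until $g(z)=t$, let $a_j$ be the total increase, and undo this run. Then undo the move. Set $a_{j'}=t/(2a_j)$ for $j\le n$, and $v=a/(512n)$.

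(ii) If $k\ge1$, replace by $j'$ every $j\in F$ with $v_j\le u_j/8$. We call this a *switch* of $j$.

(iii) Move from $u\circ\zeta$ to $8v\circ\chi$. Follow $8v(\tau)\circ\chi$ as $\tau$ decreases from $t$, until $g(z)=\tau$ at some $\tau=t^+>0$. If this never happens, stop and return the basic solution of the last basis at $\tau=0$. Otherwise, undo this descent.

(iv) Move from $8v\circ\chi$ to $v\circ\zeta$. Follow $v(\tau)\circ\zeta$ down to $\tau=t^+$. Replace $(t,u)$ by $(t^+,v(t^+))$.

All decisions are based on $\xi$ and $\chi$. The vector $\zeta$ only carries the basis from step to step, so it remains uniformly distributed given those decisions.

In Sections 3.1 and 3.2 we assume that the lines followed are nondegenerate. Section 3.3 justifies this.

### 3.1. Estimating the Coordinate Maxima

Call $(t,u)$ *admissible* if $u$ is balanced and

$$u_ju_{j'}\ge\frac{t}{2^{19}n^2},\qquad 8u\le\tilde z\ \text{ for some }\tilde z\in Z(t).$$

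Call a shift *safe* at $t$ if $0<p\le\tilde z/4$ for some $\tilde z\in Z(t)$. The safe shifts form a convex set. If $(t,u)$ is admissible, this set contains $u\circ\xi$ for all $\xi\in C$. From now on, $R=2^{17}n^2$.

**Lemma 3.1.**

(a) If $(t,u)$ is admissible and $z\in Z(t)$, then $\|z/u\|_1\le R$.

(b) If $p$ is safe at $t$, $\gamma\ge0$, and $z$ solves LP$(p+\gamma e_j)$, then $3g(z)\le t+4\gamma z_{j'}$.

*Proof.* For (a), (2) gives $u_1u_{1'}\|z/u\|_1=[z,u]\le[z,\tilde z]/8\le t/4$. For (b), Lemma 2.2(a) and (2) give

$$g(z)\le[p,z]+\gamma z_{j'}\le(t+g(z))/4+\gamma z_{j'}.\qquad∎$$

In particular, a run through shifts that are safe at $t$ meets no ray and stays in $Z(t/3)$.

**Lemma 3.2.** If $(t,u)$ is admissible, part (i) terminates, and

$$M_j(t)/4\le a_j\le M_j(t),\qquad M_j(t)M_{j'}(t)\ge t/2\qquad(j=1,\dots,2n).\tag{5}$$

Moreover, $(t,v)$ and $(t,8v)$ are admissible.

*Proof.* The run for $j\le n$ starts with $g(z)\le t/3$. While $g(z)\le t$, the increase in $p_j$ is at most $z_j\le M_j(t)$. On a ray, $g$ tends to infinity. So the run reaches $g(z)=t$, and $a_j\le M_j(t)$.

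At that point, Lemma 3.1(b) gives $a_jz_{j'}\ge t/2$. Hence $a_{j'}\le z_{j'}\le M_{j'}(t)$. Since $a_ja_{j'}=t/2$, the remaining inequalities in (5) follow from (3).

The average of maximizers of the $2n$ coordinates is a point of $Z(t)$ that is at least $a/(2n)=256v$. Finally, $v_jv_{j'}=t/(2^{19}n^2)$. ∎

### 3.2. Reducing the Gap Parameter

**Lemma 3.3.** Let $(t,u)$ be admissible. Either part (iii) returns a strictly complementary optimal pair with support $F$, or the following statements hold.

(a) The pair $(\tau,v(\tau))$ is admissible for $t^+\le\tau\le t$.

(b) The next step makes at least one switch.

(c) Every $j$ switched in the next step satisfies $M_j(t^+)\le M_j(t)/2$.

*Proof.* The descent begins at a safe shift, so initially $g(z)<\tau$. We distinguish two cases.

*Case 1.* The inequality persists for all $\tau>0$. Then the last basis is optimal for all small $\tau>0$. Its basic solution at $\tau=0$ is nonnegative and has $g(z)=0$. Also $z_j\ge8v_j>0$ for $j\in F$. This is the first alternative.

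*Case 2.* The descent stops at $t^+>0$. For each $\tau\in[t^+,t]$, it has produced a point of $Z(\tau)$ that is at least $8v(\tau)$. Since $v_j(\tau)v_{j'}(\tau)=\tau/(2^{19}n^2)$, we obtain (a). In particular, part (iv) meets no ray, and the next step starts from an admissible pair.

At the stopping point, Lemma 2.2(a) and (3) give

$$t^+\le[p,z]\le\sum_{j=1}^{2n}16v_j(t^+)\frac{2t^+}{M_j(t^+)}.$$

So some $j$ satisfies $M_j(t^+)\le64n\,v_j(t^+)$. For $j\notin F$, (3) and (5) give $M_j(t^+)\ge512n\,v_j(t^+)$. Therefore this $j$ belongs to $F$, and $M_j(t^+)\le a_j/8$.

Let $a^+$ be the next vector of estimates. An index $j\in F$ is switched exactly when $a_j^+\le a_j/8$. By (5), the index just found is switched, which proves (b). For any switched index,

$$M_j(t^+)\le4a_j^+\le a_j/2\le M_j(t)/2.\qquad∎$$

### 3.3. Finite Convergence

We first verify, by induction on the steps, that almost surely all lines are nondegenerate and $(t,u,F)$ depends only on the earlier draws of $\xi$ and $\chi$.

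Condition on those draws. Then $\zeta$ and the new $\xi,\chi$ are independent and uniform. Each half of a move is a random line once we condition on the far endpoint and on the scale vectors. The optimal basis at $u\circ\xi$ is almost surely unique, so $v$ and the updated $F$ depend on $\xi$ but not on $\zeta$ or $\chi$. Likewise, the optimal basis at $8v\circ\chi$ is almost surely unique, so $t^+$ does not depend on $\zeta$. The runs that increase one coordinate and the two descents are therefore random lines as well, conditionally on the quantities defining them. This completes the induction.

**Theorem 3.1.** Assume (1), and start from an admissible pair $(t_0,u)$ that does not depend on $\zeta$, with the optimal basis for $u\circ\zeta$. With probability one, for every $\eta\in(0,1]$, the algorithm stops within

$$1+\big(17+4\log_2(1/\eta)\big)\,\sigma(\eta)$$

steps with a strictly complementary optimal pair.

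*Proof.* Let $t_0>t_1>\cdots$ be the successive gap levels. By Lemma 3.3, each interval $[t_{k+1},t_k]$ causes at least one switch. If $j$ is switched, then $M_j$ changes by a factor of at least two on that interval.

Fix $j\le n$. Switches of $j$ and $j'$ alternate. We count them.

Take one of the $\sigma_j(\eta)$ covering intervals, and let $\alpha+\beta\tau$ be the chord of $M_j$ over it. Lemma 2.1 gives $\alpha,\beta\ge0$. Any affine minorant of $M_j$ on the interval lies below the chord. Hence, on the interval,

$$\alpha+\beta\tau\le M_j(\tau)\le(\alpha+\beta\tau)/\eta.$$

Split the interval into the parts where $\beta\tau\le\alpha$ and $\beta\tau\ge\alpha$. On the first part, $M_j$ varies by a factor of at most $2/\eta$. At the levels $t_k$ in the second part, (3) and (5) give

$$\eta/(4\beta)\le M_{j'}(t_k)\le2/\beta.$$

Consider the switches of this pair whose intervals lie in one part. Since $M_j$ and $M_{j'}$ are monotone, one of the two indices is switched at most $\log_2(8/\eta)$ times. These switches are consecutive and alternate, so there are at most $2\log_2(8/\eta)+1$ of them.

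Any remaining switch has an endpoint of a part in the interior of its interval. There are at most $3\sigma_j(\eta)$ such endpoints. The pair is therefore switched at most

$$\big(4\log_2(8/\eta)+5\big)\sigma_j(\eta)$$

times. Sum over $j$. ∎

As in Ref. 1, the last piece identifies the whole optimal set.

**Corollary 3.1.** With $F$ as at termination, the set of optimal pairs is

$$\{z\in Z:z\ge0,\ z_j=0\text{ for }j\notin F\}.$$

*Proof.* Such points have $g(z)=0$. Conversely, by (2), an optimal pair is complementary to the returned pair, whose support is $F$. ∎

### 3.4. Computing the First Basis

Let $\bar z=(x^0,\mu e/x^0)$. This vector is balanced, and $z^0/2\le\bar z\le z^0$. We take $u=\bar z/8$. Since $t_0\le2n\mu$, the pair $(t_0,u)$ is admissible.

**Lemma 3.4.** Under (1), the optimal basis for $u\circ\zeta$ can be found in an expected number of $O(n^7)$ pivots.

*Proof.* Apply Gaussian elimination to $A\operatorname{diag}(x^0)$, pivoting on an entry of largest modulus in the current row. After each row is divided by its pivot, all entries have modulus at most one, and the basis minor has modulus one. By Hadamard's inequality, no $m\times m$ minor exceeds $m^{m/2}$ in modulus.

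Next, pivot on any entry of the scaled tableau with modulus above 2, until none is left. Each such pivot more than doubles the basis determinant, so there are at most $(m/2)\log_2m$ of them. The scaled dual tableau is the negative transpose of the scaled primal tableau. Thus every row $h$ of the resulting basis $J$, with basic index $j$, satisfies $|h_i|\bar z_i\le2\bar z_j$.

Draw a new $\xi$ uniform on $C$, let $1_J$ be the indicator vector of $J$, and put

$$p^0=z^0-\omega,\qquad\omega=\frac{(3e-\xi)\circ\bar z}{16n}+\frac{1_J\circ\bar z}{2}.$$

By (4), the basic slacks at $p^0$ are $h^T\omega\ge\bar z_j/2-\bar z_j/4>0$. So $J$ is optimal for $p^0$.

Move from $p^0$ to $u\circ\zeta$. Along the segment, $\omega=z^0-p$ satisfies $\bar z/(16n)\le\omega\le z^0$, so there is no ray. For a solution with slack $w$, we have $w-\omega=z-z^0$. By (2),

$$[w,\omega]=g(\omega)\le2n\mu.$$

Hence $\|w/\bar z\|_1\le32n^2$, and $\|z/\bar z\|_1\le36n^2$.

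Conditionally on its far endpoint, each half of the segment is a random line with $u(\lambda)\ge\bar z/(32n)$ and $|\dot p|\le2\bar z$. Lemma 2.4 applies with norm bound $O(n^3)$ and $\nu=O(n^2)$. ∎

### 3.5. Number of Pivots

**Theorem 3.2.** Let $A$ have rank $m$, and let a positive $z^0\in Z$ satisfying (1) be given. With probability one, the algorithm returns a strictly complementary optimal pair. For every $\eta\in(0,1]$, its expected number of pivots is

$$O\big(n^{15/2}\,\sigma(\eta)\log(2/\eta)\big),$$

with an absolute implied constant. The expected number of arithmetic operations is at most $O(n^2)$ times this bound.

*Proof.* We bound the expected cost of a step, given the earlier draws of $\xi$ and $\chi$. We use the independence established in Section 3.3. Undoing a run at most doubles its cost. There are three kinds of runs.

*Moves.* Each of the three moves joins shifts $u^1\circ\xi^1$ and $u^2\circ\xi^2$, where $(t,u^1)$ and $(t,u^2)$ are admissible. Given $u^1,u^2$, the vectors $\xi^1,\xi^2$ are independent and uniform. All shifts on the segment are safe.

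On the first half, condition on $\xi^2$, so that $u(\lambda)=(1-\lambda)u^1\ge u^1/2$. Lemma 3.1(a) gives $\|z/u(\lambda)\|_1\le2R$. Both endpoints are safe, so it also gives $\|\dot p/u(\lambda)\|_1\le R$. Lemma 2.4, with $\nu=R$, bounds the expected number of pivots on this half by $36n^2R^2$. The second half is symmetric.

*Increasing one coordinate.* These $n$ runs stay in $Z(t)$, so $\|z/u\|_1\le R$. This norm bound forces the increase $\gamma$ in $p_j$ to be at most $Ru_j$. In Lemma 2.4, take $\nu=1/u_j$ for $\gamma\le Ru_j$ and $\nu=0$ beyond. Each run costs at most $36n^2R^2$ pivots in expectation.

*Descents.* At every parameter $\tau>0$ reached by the descent in (iii), its current point lies in $Z(\tau)$ and shows that $(\tau,v(\tau))$ is admissible. The descent in (iv) uses shifts that are safe at $\tau$, so it also stays in $Z(\tau)$. In both descents, $\|z/v(\tau)\|_1\le R$. By Theorem 2.1, each costs at most $144n^{7/2}R^2$ pivots in expectation.

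Since $R=O(n^2)$, a step costs $O(n^{15/2})$ pivots in expectation. Theorem 3.1 bounds the number of steps by a nonrandom quantity, and Lemma 3.4 covers the start. Each pivot, and the setup of each of the $O(n)$ runs in a step, takes $O(n^2)$ operations. ∎

## 4. Consequences

### 4.1. Problems without a Starting Pair

We use the extension of Vavasis and Ye (Ref. 12):

$$\min\ c^Tx+\Omega e^T\underline x,\qquad Ax-A\underline x=b,\quad x+\overline x=2\Omega e,\quad x,\underline x,\overline x\ge0.\tag{6}$$

Its dual slacks are $s=c+A^Ty+\overline y$, $\underline s=\Omega e-A^Ty$ and $\overline s=\overline y$.

Let $A\hat x=b$ and $\Omega>3\max\{\|c\|_\infty,\|\hat x\|_\infty\}$. The point

$$x=\overline x=\Omega e,\quad\underline x=\Omega e-\hat x,\quad y=0,\quad\overline y=\Omega e$$

satisfies (1) with $\mu=2\Omega^2/3$.

Suppose that (P), (D) have an optimal pair $z^*$ with $\|z^*\|_\infty\le\Omega/3$. It extends to an optimal pair of (6) with $\underline x=0$, $\overline s=0$, $\underline s>0$ and $\overline x>0$. By complementarity, every optimal pair of (6) then has $\underline x=0$ and $\overline s=0$. Conversely, any optimal pair with these two properties solves (P) and (D).

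For rational $A$, Cramer's rule gives a sufficiently large $\Omega$ directly from the data. Solving (6) then solves (P) and (D), or shows that they have no optimal pair. The bounds below do not depend on $\Omega$.

### 4.2. Bounds That Depend Only on the Matrix

A *circuit* is a nonzero vector of minimal support in $\ker A$. The *circuit imbalance* $\kappa$ is the largest ratio of the moduli of two nonzero entries of a circuit, or 1 if there is no circuit. Let $\kappa^*$ be its infimum over positive column scalings (Ref. 13).

Estimates of the following kind are known from the analysis of interior-point methods (Refs. 6, 14). We include a proof.

**Lemma 4.1.** Under (1), $\sigma_j(\eta)\le n$ for $\eta=1/(2n^2\kappa^2)$ and $j=1,\dots,n$.

*Proof.* Fix an optimal pair $(x^*,s^*)$. By (2),

$$M_j(t)=\max\{x_j:Ax=b,\ x\ge0,\ s^{*T}x\le t\}.$$

Consider circuits $d$ with $d_j=1$ and with $d_i\ge0$ whenever $x_i^*=0$. Let $\theta_d(t)$ be the largest feasible step from $x^*$ along $d$ in this problem. Put

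$$\alpha_d=\min\{x_i^*:d_i<0\},\qquad\beta_d=\max\{s_i^*:d_i\ne0\},$$

$$\varphi_d(t)=\min\{\alpha_d,\ t/\beta_d\},$$

where an empty minimum and $t/0$ are read as $\infty$. The nonzero entries of $d$ have modulus between $1/\kappa$ and $\kappa$, and all terms $s_i^*d_i$ are nonnegative. Hence

$$\varphi_d/(n\kappa)\le\theta_d\le\kappa\varphi_d.$$

For feasible $x$, the difference $x-x^*$ is a sum of at most $n$ circuits that conform to it in sign. Each of them is itself a feasible step. With $\varphi=\max\{x_j^*,\max_d\varphi_d\}$, it follows that

$$\varphi/(n\kappa)\le M_j\le2n\kappa\,\varphi.$$

For $t>0$, the value $\varphi(t)$ is either a positive $x_i^*$ or $t/s_i^*$ with $s_i^*>0$. By complementarity, there are at most $n$ such expressions. Each is valid on an interval, because $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing. ∎

**Corollary 4.1.** Let $A$ be rational of rank $m$, and let $b,c$ be real. Applied to (6), the algorithm solves (P) and (D), or shows that no optimal pair exists, in an expected number of

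$$O\big(n^{19/2}\log(2n\kappa^*)\big)$$

pivots.

*Proof.* Column scaling multiplies each $M_j$ by a constant and leaves $\sigma$ unchanged. So Lemma 4.1 may be applied under any scaling.

In a circuit of the matrix of (6), either all nonzero entries have the same modulus, or their moduli are those of a circuit of $A$. The same holds when the three copies of each variable are scaled alike. Thus the extension does not increase $\kappa^*$. Apply Theorem 3.2. ∎

For the next corollary we use the main estimate of Dadush et al. (Ref. 14), in the following form. There is a polynomial $\Pi$ such that $\sigma_j(1/\Pi(n))\le\Pi(n)$ for every strictly feasible pair (P), (D) whose matrix has at most two nonzero entries per column.

**Corollary 4.2.** Under the assumptions of Corollary 4.1, suppose that $A$ has at most two nonzero entries per column. Then the expected number of pivots is bounded by a polynomial in $n$.

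*Proof.* In (6), only the column of a variable $x_i$ can have three nonzero entries. Subtracting a multiple of the equation $x_i+\overline x_i=2\Omega$ from one row transfers one of them to the column of $\overline x_i$. Row operations do not change $Z$. So the cited estimate applies to (6), and Theorem 3.2 gives the result. ∎

### 4.3. Relation to Interior-Point Methods

For $0<\rho\le1$, the wide neighborhood of the central path is

$$\mathcal N_\rho=\{z\in Z:z\ge0,\ x_js_j\ge\rho\,g(z)/n\text{ for }j=1,\dots,n\}.$$

**Corollary 4.3.** Assume (1). Suppose that some polygonal curve with $N$ segments, contained in $\mathcal N_\rho$, joins $z^0$ to an optimal pair. Then the expected number of pivots of the algorithm is

$$O\big(n^{17/2}\,N\log(4n/\rho)\big).$$

*Proof.* If $z\in\mathcal N_\rho$ and $g(z)=t>0$, then (3) gives

$$M_j(t)\ge z_j\ge\frac{\rho t}{nM_{j'}(t)}\ge\frac{\rho}{2n}M_j(t).$$

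On a segment where $g$ is not constant, $z_j$ is an affine function of $g(z)$, and these bounds extend to $t=0$ by continuity. The ranges of $g$ on such segments cover $[0,t_0]$. Hence $\sigma(\rho/(2n))\le nN$, and Theorem 3.2 applies. ∎

The curve in Corollary 4.3 may be chosen with full knowledge of the solution. The comparison therefore covers every rule for directions and step lengths that keeps an interior-point method in the neighborhood.
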